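# Concentration Beyond Fractional Coloring: Layered Inequalities and a Converse for Dependency Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Concentration inequalities for bounded variables with a dependency graph usually lose a factor $\chi^*$, the fractional chromatic number. We study how much of this loss is necessary when any two non-adjacent *sets* of variables are independent. We first prove a Bernstein inequality in which the chromatic numbers of suitable layers of the graph add up instead of multiplying. On some graphs, it replaces $\chi^*$ by $O(\log\chi^*)$. We then prove a converse that holds for every graph. Together, these results show that the largest fractional chromatic number of an $N$-vertex graph on which Hoeffding's inequality holds with a loss of at most $h$ is
$$\exp\big(\Theta(\sqrt{\log N\,\log h})\big),$$
for large $N$ and $\log N\le h\le N$. We derive fast rates and lower bounds for learning finite classes.

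## 1. Introduction

The standard way to handle a dependency graph is to cover it with independent sets and to apply a classical inequality on each of them. The resulting bounds treat $N$ dependent examples as $N/\chi^*$ independent ones. This argument does not use the independence of two non-adjacent groups of variables that are themselves internally dependent. We show that this information can be exploited, and we determine the order of the largest possible gain.

**Related Works.** Janson (2004) obtained Hoeffding and Bennett inequalities from fractional covers. His method underlies the fractional Rademacher complexity of Usunier et al. (2006) and the chromatic PAC-Bayes bounds of Ralaivola et al. (2010). Ralaivola & Amini (2015), whose paper is our starting point, combined it with the entropy method to bring variance terms into generalization bounds. Pelekis et al. (2015) recast it as a Hölder inequality, and Lampert et al. (2018) allowed weak dependence inside the color classes.

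Independence between non-adjacent sets was used by Zhang et al. (2019) to treat Lipschitz functions. Zhang (2022) used it to improve Janson's bound through covers by induced forests; see the survey of Zhang & Amini (2022). An induced forest is at most twice as large as the largest independent set, so these covers still give an effective sample size of the order of the independence number at best. In the other direction, cliques show that Janson's bound is sharp on some graphs. They say little in general, since triangle-free graphs can have polynomially large $\chi^*$.

**Contributions.** Let $H(G)$ be the best constant in Hoeffding's inequality for bounded variables with dependency graph $G$ (Definitions 1 and 2). Janson's theorem states that $H(G)\le\chi^*(G)$.

First, we introduce a parameter $\tau(G)\le\chi^*(G)$ and prove Hoeffding and Bernstein inequalities with constant $O(\tau(G))$ (Theorem 2). There are graphs with $\tau\le r+1$ whose independent sets all contain at most a fraction $2^{1-r}$ of the vertices.

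Second, we prove our main result, a converse for every graph on $N\ge2$ vertices (Theorems 3 and 4):
$$\log\chi^*(G)\le 11\sqrt{\log N\cdot\log\big(180\,H(G)\log N\big)}.$$
It follows that $H=N^{o(1)}$ if and only if $\chi^*=N^{o(1)}$. For large $N$, the first result shows that this bound is optimal, up to the constant factor, in the range $\log N\le H\le N$.

Third, we turn both results into statements about learning finite classes. The lower bound applies to every algorithm.

**Organization of the paper.** Section 2 presents the question and Section 3 the definitions. Section 4 contains the inequalities and their converse, and Section 5 applies them to learning.

## 2. Statement of the Problem

Consider identically distributed examples $X_1,\dots,X_N$ with dependency graph $G$, a finite class $\mathcal F$, and a loss $\ell$ with values in $[0,1]$. The risk and the empirical risk are
$$R(f)\doteq\mathbb E\,\ell(f,X_1),\qquad \hat R(f)\doteq\frac1N\sum_{v=1}^N\ell(f,X_v).$$
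Coloring controls $R-\hat R$ uniformly when $\log|\mathcal F|$ is small compared with $N/\chi^*(G)$. This quantity is at most the independence number $\alpha(G)$.

Suppose that $\alpha(G)=N^{1-\gamma}$. Can the sample be worth much more than $N^{1-\gamma}$ independent examples? Can it be worth almost $N$? We show that the answers are yes and no. For small $\gamma$, the best graphs give $N^{1-\Theta(\gamma^2)}$.

The negative answer is the harder one. It requires, on an arbitrary graph, a law that has large deviations and satisfies all the independence constraints exactly. These constraints are nonlinear, and there may be exponentially many of them.

## 3. Notation and Background Results

### 3.1. Notation

Logarithms are natural, $[N]\doteq\{1,\dots,N\}$, and $\mathbb I[\cdot]$ is the indicator function. For a vertex set $A$:

- $\Gamma(A)$ is the union of $A$ and its neighbors;
- $e(A)$ is the number of edges inside $A$;
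- $\alpha(A)$ is the size of a largest independent subset of $A$.

Connectivity of a set refers to the subgraph that it induces. A set is *disconnected* if it has at least two components.

### 3.2. Dependency Graphs and Fractional Covers

**Definition 1** (Dependency graph). A family $(X_v)_{v\in V}$ is *$G$-dependent* if $X_A$ and $X_B$ are independent whenever $A,B\subseteq V$ are disjoint and no edge joins them.

This is the definition of Zhang & Amini (2022). Adjacent variables are allowed, but not required, to be dependent. Section 4.1 needs this definition. Our lower bounds hold a fortiori for weaker ones, such as that of Pelekis et al. (2015), where $A$ is a single vertex.

The property is preserved when a function is applied to each coordinate. It is also preserved when independent $G$-dependent families are combined coordinate by coordinate.

**Definition 2** (Hoeffding constant). $H(G)$ is the least $h$ such that
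$$\log\mathbb E\exp\Big(\sum_vY_v\Big)\le\frac h2\sum_vb_v^2$$
for all $b_v\ge0$ and all centered $G$-dependent variables with $|Y_v|\le b_v$.

By Markov's inequality, for $u>0$,
$$\mathbb P\Big(\sum_vY_v\ge u\Big)\le\exp\Big(-\frac{u^2}{2H(G)\sum_vb_v^2}\Big).\tag{1}$$
We have $H(G)\ge1$. Neither passing to an induced subgraph nor adding isolated vertices increases $H$.

We use exact fractional covers in their probabilistic form: $t\ge\chi^*(G)$ if and only if some random independent set contains each vertex with probability exactly $1/t$. In particular, $\chi^*(G)\ge N/\alpha(G)$.

**Theorem 1** (Janson, 2004; see also Pelekis et al., 2015). *For every graph, $H(G)\le\chi^*(G)$.*

## 4. New Concentration Inequalities and a Converse

### 4.1. Layered Covers

**Definition 3** (Layered cover). Let $\mathcal P_0,\dots,\mathcal P_r$ be partitions of $V$, each refining the next, where $\mathcal P_0$ consists of singletons and $\mathcal P_r=\{V\}$. The *layer* $G_j$ is the graph on $V$ whose edges are those edges of $G$ that lie inside a class of $\mathcal P_j$ and join two different classes of $\mathcal P_{j-1}$.

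The partitions form a *layered cover* if, for every $j$, each component of $G_j$ meets each class of $\mathcal P_{j-1}$ in at most one vertex. The weight of the cover is
$$1+\sum_{j=1}^r(t_j-1),\qquad t_j\doteq\chi^*(G_j).$$
We denote the smallest weight by $\tau(G)$.

Taking $r=1$ gives $\tau(G)\le\chi^*(G)$. For $t\ge1$, define
$$\theta_t(y)\doteq\log\Big(1+\frac{e^{ty}-1}{t}\Big).$$

**Lemma 1** (Central Lemma). *For every layered cover and all bounded $G$-dependent real variables $Y_v$,*
$$\mathbb E\exp\Big(\sum_vY_v\Big)\le\prod_v\mathbb E\exp\big(\theta_{t_1}\circ\dots\circ\theta_{t_r}(Y_v)\big).$$

*Proof.* Let $W\in\mathcal P_j$, let $W_1,W_2,\dots$ be its subclasses in $\mathcal P_{j-1}$, and put $t=t_j$. In each component of $G_j$ inside $W$, draw an independent set of $G_j$ that contains each vertex with probability $1/t$. Make these draws independently of each other and of $Y$, and let $U$ be their union.

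No edge of $G$ joins two of the sets $U\cap W_i$. Hence
$$\begin{aligned}
\log\mathbb E\,e^{\sum_{v\in W}Y_v}
&\le\mathbb E_U\log\mathbb E\,e^{t\sum_{v\in U}Y_v}&&\text{(Hölder)}\\
&=\sum_i\mathbb E_U\log\mathbb E\,e^{t\sum_{v\in U\cap W_i}Y_v}&&\text{(Definition 1)}\\
&\le\sum_i\log\mathbb E\,\mathbb E_U\,e^{t\sum_{v\in U\cap W_i}Y_v}&&\text{(Jensen)}\\
&=\sum_i\log\mathbb E\,e^{\sum_{v\in W_i}\theta_t(Y_v)}.
\end{aligned}$$
The last equality holds because the vertices of $W_i$ lie in distinct components of $G_j$, so they enter $U$ independently. The variables $\theta_t(Y_v)$ are again bounded and $G$-dependent. Applying this step for $j=r,\dots,1$ gives the result. □

**Theorem 2** (Layered Bernstein Inequality). *Let $Y_v$ be centered $G$-dependent variables with $|Y_v|\le b$, where $b>0$. Put $\sigma^2\doteq\sum_v\mathbb EY_v^2$ and $\tau\doteq\tau(G)$. For all $x>0$,*
$$\mathbb P\Big(\sum_vY_v\ge\sqrt{6\tau\sigma^2x}+3\tau bx\Big)\le e^{-x}.$$
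*Moreover, $H(G)\le6\tau(G)$.*

*Proof.* Lemma 1 and Lemma 5 (Appendix A) give
$$\log\mathbb E\,e^{s\sum_vY_v}\le\tfrac32\tau s^2\sigma^2,\qquad 0\le s\le\frac1{3\tau b}.\tag{2}$$
For the tail bound, assume $\sigma>0$ and apply Markov's inequality with
$$s=\min\Big\{\sqrt{2x/(3\tau\sigma^2)},\ 1/(3\tau b)\Big\}.$$

Now suppose that $|Y_v|\le b_v$. If $b_v>1/(3\tau)$, then $Y_v\le3\tau b_v^2$ deterministically. Apply (2) with $s=1$ to the other variables. This gives $\log\mathbb Ee^{\sum_vY_v}\le3\tau\sum_vb_v^2$. □

The next graphs have layers whose chromatic numbers essentially multiply. They replace the lines of a grid by random complete multipartite graphs, a device familiar from Ramsey theory (e.g., Dudek & Rödl, 2011).

**Proposition 1.** *Let $r\ge1$, $t\ge2$ and $M>3rt^r\log t$ be integers. There is a graph on $N=M^r$ vertices with*
$$\tau(G)\le1+r(t-1)\qquad\text{and}\qquad\chi^*(G)\ge\frac N{\alpha(G)}\ge\frac{t^r}2.$$

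*Proof.* Give each $v\in[M]^r$ independent uniform labels $y_1(v),\dots,y_r(v)\in[t]$. Join $u$ and $v$ if they differ in exactly one coordinate $j$ and $y_j(u)\ne y_j(v)$.

Let the classes of $\mathcal P_j$ be obtained by fixing the coordinates after the $j$th. Then $G_j$ consists of the edges in direction $j$, and it is $t$-colorable. Each of its components lies in a line, which meets each class of $\mathcal P_{j-1}$ at most once. This proves the bound on $\tau$.

For an assignment $\zeta$ of one label to each of the $rN/M$ lines, let $I_\zeta$ be the set of vertices whose labels agree with $\zeta$ on all their $r$ lines. Every independent set is contained in some $I_\zeta$. For fixed $\zeta$, the size of $I_\zeta$ is binomial with mean $Nt^{-r}$. By Chernoff's bound, the probability that some $I_\zeta$ has more than $2Nt^{-r}$ vertices is at most
$$t^{rN/M}\exp(-Nt^{-r}/3)<1.\qquad\square$$

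With $t=2$, Theorem 2 loses a factor $O(r)$, whereas coloring loses at least $2^{r-1}$.

### 4.2. Tools for Building Dependent Variables

Here $G$ has vertex set $V=[n]$. We want a $G$-dependent random subset of $V$ that equals $V$ with fairly large probability. We start from a Poisson union of prescribed sets, and we cancel its forbidden dependencies with a signed correction. Lemma 2 says when the result is a probability law. Lemmas 3 and 4 provide the correction.

Signed inclusion–exclusion constructions of dependent laws go back to Shearer (1985). Signed Poisson intensities appear in the theory of quasi-infinitely divisible laws (Lindner et al., 2018).

**Signed intensities.** A *measure* is a real function on the subsets of $V$. Inequalities and absolute values are pointwise, and $\delta_A$ is the unit mass at $A$. Define a bilinear convolution by $\delta_A*\delta_B=\delta_{A\cup B}$, and put
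$$e^\sigma\doteq\sum_{j\ge0}\frac{\sigma^{*j}}{j!},\qquad\sigma^\uparrow(S)\doteq\sum_{T\supseteq S}\sigma(T),\qquad u_Y\doteq\sum_{Z\subseteq Y}\delta_Z.$$
For $Y\subseteq W$, the measure $\sigma=\sum_{Z\subseteq Y}(-1)^{|Y\setminus Z|}\delta_{Z\cup(W\setminus Y)}$ satisfies
$$\sigma^\uparrow(S)=\mathbb I[Y\subseteq S\subseteq W],\qquad|\sigma|=u_Y*\delta_{W\setminus Y}.\tag{3}$$

Fix a measure $\lambda\ge0$ of total mass at most $n$ that is positive on singletons. After normalization, $e^\lambda$ is the law $\pi_\lambda$ of the union of a Poisson collection of sets with intensity $\lambda$. For $\sigma\ge0$, define its *price* as
$$\operatorname{pr}(\sigma)\doteq\min\{\eta:\ \sigma*e^\lambda\le\eta\,e^\lambda\}.$$
The price is monotone, positively homogeneous, subadditive, and submultiplicative under convolution.

**Lemma 2.** *We have $\operatorname{pr}(\lambda)\le2n$. Suppose further that a measure $\nu$ satisfies $\operatorname{pr}(|\nu|)\le1/4$ and*
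$$(\lambda+\nu)^\uparrow(S)=0\quad\text{for every disconnected }S.$$
*Then there is a random set $X$ whose indicators $\mathbb I[v\in X]$ are $G$-dependent and whose law lies between $\pi_\lambda/2$ and $2\pi_\lambda$.*

*Proof.* In a list of $j$ subsets of $V$, at most $n$ entries change the union when deleted. Counting separately the entries that change it and those that do not, and using the bound on the mass of $\lambda$, we get
$$j\lambda^{*j}\le n\lambda^{*j}+jn\lambda^{*(j-1)}.$$
Divide by $j!$ and sum over $j\ge1$. This gives $\lambda*e^\lambda\le2n\,e^\lambda$.

Put $\Lambda=\lambda+\nu$. Then
$$|e^\Lambda-e^\lambda|\le\sum_{j\ge1}\frac{|\nu|^{*j}*e^\lambda}{j!}\le(e^{1/4}-1)\,e^\lambda\le\tfrac13e^\lambda.$$
So $e^\Lambda$ is positive, and its normalization lies between $\pi_\lambda/2$ and $2\pi_\lambda$. Let $X$ have this law.

The map $\sigma\mapsto\sum_{T\cap S=\emptyset}\sigma(T)$ turns convolution into multiplication. Therefore
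$$-\log\mathbb P(X\cap S=\emptyset)=\sum_{T\cap S\ne\emptyset}\Lambda(T)=\sum_{\emptyset\ne S'\subseteq S}(-1)^{|S'|+1}\Lambda^\uparrow(S').$$
Only connected sets $S'$ contribute. Hence, for disjoint non-adjacent $A$ and $B$,
$$\mathbb P(X\cap(A\cup B)=\emptyset)=\mathbb P(X\cap A=\emptyset)\,\mathbb P(X\cap B=\emptyset).$$
The same holds for all subsets of $A$ and $B$. By inclusion–exclusion, $X\cap A$ and $X\cap B$ are independent. □

**Removing small components.** Fix $q\ge1$ and define a robust version of the independence number:
$$\operatorname{val}(F)\doteq|F|-\frac{e(F)}q,\qquad a(T)\doteq\max_{F\subseteq T}\operatorname{val}(F).$$
The *core* $F(T)$ is the maximizer for which $\sum_{v\in F}2^v$ is largest.

By optimality, each vertex of $T\setminus F(T)$ has a neighbor in $F(T)$, and each vertex of $F(T)$ has at most $q$ neighbors in $F(T)$. Thus
$$T\subseteq\Gamma(F(T)),\qquad|F(T)|\le2a(T),\qquad\alpha(T)\le a(T)\le(q+1)\alpha(T).\tag{4}$$
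The function $\operatorname{val}$ is subadditive on disjoint sets and additive on disjoint non-adjacent sets. In particular, for $F\subseteq T$,
$$a(T)\ge\operatorname{val}(F)+a(T\setminus\Gamma(F)).\tag{5}$$
Suppose that $P_1,P_2,\dots\subseteq T$ are disjoint, and that each of their vertices has at most $d$ neighbors in the union of the other pieces. Evaluating $\operatorname{val}$ on $\bigcup_iF(P_i)$ and using (4) gives
$$a(T)\ge(1-d/q)\sum_ia(P_i).\tag{6}$$

Fix $m\ge1$, and call a set *small* if it has at most $m$ vertices.

**Lemma 3.** *Suppose that $|A|\le La(A)$ for all small $A$. There are a family $\mathcal K$ of sets containing $\emptyset$, and coefficients $\mu(K)$, such that*
$$\mu(\emptyset)=1,\qquad|\mu(K)|\le n^{|K|},\qquad|K|\le La(K)\quad(K\in\mathcal K),$$
*and such that the function*
$$\Phi(S)\doteq\sum_{K\in\mathcal K}\mu(K)\,\mathbb I\big[S\cap\Gamma(F(K))=K\big]$$
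*vanishes whenever $S$ has a small component.*

*Proof.* Say that $K\subseteq S$ is *detached in $S$* if $F(K)$ has no neighbor in $S\setminus K$. By (4), this is equivalent to $S\cap\Gamma(F(K))=K$. We establish three facts.

(i) *If $K$ is detached in $S$, then $F(S)\cap K=F(K)$.* This adapts an exchange argument of Nemhauser & Trotter (1975). Let $F^*=F(S)$ and $F'=F(K)\cup(F^*\setminus K)$. Then
$$\begin{aligned}
\operatorname{val}(F')&=\operatorname{val}(F(K))+\operatorname{val}(F^*\setminus K)\\
&\ge\operatorname{val}(F^*\cap K)+\operatorname{val}(F^*\setminus K)\ge\operatorname{val}(F^*).
\end{aligned}$$
Equality must hold throughout. So $F'$ is a maximizer in $S$, and $F^*\cap K$ is a maximizer in $K$. The tie-breaking rules in $S$ and in $K$ then give opposite inequalities between the sums of $2^v$ over $F^*\cap K$ and over $F(K)$. These two sets therefore coincide.

(ii) *If $K'$ is detached in $K$ and $K$ is detached in $S$, then $K'$ is detached in $S$.* Indeed, $F(K')\subseteq F(K)$ by (i).

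(iii) *If $K_1$ and $K_2$ are detached in $S$, so is their union.* Both are detached in $K_1\cup K_2$, so (i) gives $F(K_1\cup K_2)=F(K_1)\cup F(K_2)$.

Let $\mathcal K$ consist of the sets $K$ that are unions of small sets detached in $K$. Write such a set as $A_1\cup\dots\cup A_l$, and put $K_j=A_1\cup\dots\cup A_j$. By (iii), $K_j$ is detached in $K_{j+1}$. Since $K_{j+1}\setminus K_j$ is small, (5) gives
$$a(K_{j+1})\ge a(K_j)+a(K_{j+1}\setminus K_j)\ge a(K_j)+\frac{|K_{j+1}\setminus K_j|}L.$$
Summing over $j$ yields $|K|\le La(K)$.

Set $\mu(\emptyset)=1$. For nonempty $K\in\mathcal K$, define $\mu(K)$ recursively by
$$\sum_{K'\in\mathcal K,\ K'\text{ detached in }K}\mu(K')=0.\tag{7}$$
Then $|\mu(K)|$ is at most the number of strictly increasing chains from $\emptyset$ to $K$, which is at most $|K|^{|K|}$.

Given $S$, let $K^*$ be the union of all small sets detached in $S$. Then $K^*\in\mathcal K$, and $K^*$ is detached in $S$ by (iii). By (ii), a member of $\mathcal K$ is detached in $S$ if and only if it is contained in $K^*$ and detached in $K^*$. A small component of $S$ is detached in $S$. If there is one, then $K^*\neq\emptyset$, and (7) gives $\Phi(S)=0$. □

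The point of this lemma is that the excluded region $\Gamma(F(K))$ is described by the core alone, which may be much smaller than $K$.

**Separating large components.** The next lemma is a fingerprint argument in the style of Kleitman & Winston (1982). Write $[D,W]\doteq\{S:D\subseteq S\subseteq W\}$.

**Lemma 4.** *Let $T\subseteq V$ and $d\ge1$. The subsets of $T$ can be partitioned into intervals $[D,W]$, each equipped with a partition of $W$ into cells, such that:*

1. *$|D|\le3\alpha(V)+n/d$;*
2. *each vertex of $W$ has at most $d$ neighbors in the union of the other cells;*
3. *for every $S\in[D,W]$, the intersection of $S$ with each cell is connected.*

*Proof.* We query an unknown set $S\subseteq T$, breaking all ties by vertex order. Let $D$ be the set of vertices found to be in $S$. Let $W$ be the set of vertices of $T$ not yet found to be outside $S$.

First, query vertices of $W\setminus\Gamma(D)$ until none is left. The set $D$ is now independent. Create one cell for each of its vertices, and put every other vertex of $W$ in the cell of its first neighbor in $D$.

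Next, while some $v\in W$ has more than $d$ neighbors in other cells, query $v$. If $v\in S$, query those neighbors until one of them is found in $S$ or all are excluded. In the former case, merge its cell with that of $v$.

Every round excludes a vertex or merges two cells, so the procedure stops. Property 2 then holds, and property 3 holds throughout. There are at most $\alpha(V)$ merging rounds, and each adds at most two vertices to $D$. Any other round that enlarges $D$ adds one vertex and excludes more than $d$ vertices. This proves property 1. The leaves of this decision tree are the required intervals. □

Since $D\in[D,W]$, the set $D$ identifies its interval.

### 4.3. A Converse for Every Graph

We first treat graphs on which the ratio $|A|/a(A)$ is much smaller for small sets than for $V$.

**Proposition 2.** *Let $G$ have vertex set $V=[n]$. Let $k\ge3$, and define $a$ with $q=2k^4$. Suppose that*
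$$a(V)\le n/k^3\qquad\text{and}\qquad|A|\le La(A)\ \text{ whenever }|A|\le n/k.$$
*Then there is a random set $X$ with $G$-dependent indicators such that $\mathbb P(v\in X)=1/2$ for all $v$ and*
$$\mathbb P(X=V)\ge\tfrac14\,n^{-21La(V)-66n/k}.$$

*Proof.* The assumptions imply $n\ge27$ and $L\ge1$. We use Lemma 3 with $m=n/k$ and Lemma 4 with $d=k^3$. In the latter, $|D|\le4n/d$. Sets that are not small are called *large*.

A *core in $T$* is a set $F=F(K)$ with $K\in\mathcal K$ and $K\subseteq T$. It may be empty. For such a core, write $T_F\doteq T\setminus\Gamma(F)$.

If $T$ is large, call an interval of Lemma 4 *splitting* when all its cells have at most $|T|-m$ vertices. A small $T$ has no splitting intervals.

*Step 1: a tree of sets.* Each node $z$ of the tree carries a set $T_z$, and the root carries $V$. A node carrying $T$ has two kinds of children.

- For each nonempty core $F$ in $T$, it has a *peeling child* carrying $T_F$.
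- A *split* is a pair formed by a core $F$ in $T$ and a splitting interval $[D,W]$. Its *pieces* are the intersections of the cells with $(W\cap T_F)\setminus D$. For each split, the node has one child for every large piece.

The sets strictly decrease along each branch, so the tree is finite.

We now count nodes and splits. Along a path from the root, possibly followed by one last split, there are at most $k$ splits. By (4) and (5), the cores used have total size at most $2a(V)$.

Encode a peeling step by listing $F$, followed by a comma. Encode a split by listing $F$, a semicolon, $D$, another semicolon, and one vertex of the chosen piece, if any. The whole path becomes a word on $n+2$ symbols, of length at most
$$4a(V)+k(4n/d+3)\le11n/k^2.$$
Hence the tree has at most $n^{22n/k^2}$ nodes, and at most that many splits in total.

*Step 2: the positive intensity.* Define
$$\xi\doteq\frac{7La(V)}k+\frac{33n}{k^2},\qquad p(T)\doteq\max\Big\{1,\frac{2|T|}m-1\Big\},\qquad c(T)\doteq7La(T)+\xi\,p(T).$$
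Give node $z$ the weight $w_z\doteq n^{-c(T_z)}$, and put
$$\lambda\doteq\frac18\sum_{v\in V}\delta_{\{v\}}+\sum_zw_z\delta_{T_z}.$$
By Step 1, $\sum_zw_z\le1/8$. So $\lambda$ has mass at most $n$, and $\lambda^\uparrow(\{v\})\le1/4$ for every $v$.

Since $\operatorname{pr}(\lambda)\le2n$, we have $\operatorname{pr}(\delta_{\{v\}})\le16n$. It follows that
$$\operatorname{pr}(\delta_Y)\le\operatorname{pr}(u_Y)\le(1+16n)^{|Y|}\le n^{2|Y|},\qquad\operatorname{pr}(\delta_{T_z})\le n^{2+c(T_z)}.\tag{8}$$
For a core $F$, let
$$\sigma_F\doteq\sum_{K\in\mathcal K:\,F(K)=F}|\mu(K)|\,u_K.$$
Every $K$ in this sum has $|K|\le L\operatorname{val}(F)$, so the sum has at most $n^{2L\operatorname{val}(F)}$ terms. By Lemma 3 and (8),
$$\operatorname{pr}(\sigma_F)\le n^{5L\operatorname{val}(F)}.\tag{9}$$

*Step 3: the correction.* For a node $z$ carrying $T$, put
$$\phi_z(S)\doteq\mathbb I[S\subseteq T]\ \Phi(S)\ \Big(1-\sum_{[D,W]\text{ splitting}}\mathbb I[D\subseteq S\subseteq W]\Big).$$
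We claim that $\phi_z$ vanishes on every disconnected $S\subseteq T$. If $S$ has a small component, this is Lemma 3. Otherwise $S$ has at least two large components. Each cell of its interval meets only one of them, so it misses more than $m$ vertices of $T$. The interval is therefore splitting, which proves the claim.

Now expand $\phi_z$. For $K\subseteq T$ and $F=F(K)$, the conditions $S\subseteq T$ and $S\cap\Gamma(F)=K$ together mean that $S\in[K,K\cup T_F]$. Moreover, $K\cap T_F=\emptyset$. The intersection of this interval with $[D,W]$ is either empty or equal to
$$[K\cup D,\ K\cup(W\cap T_F)].$$
Applying (3) to every term gives $\phi_z=(\delta_{T}+\nu_z)^\uparrow$, where
$$|\nu_z|\le\sum_{\text{cores }F\ne\emptyset}\sigma_F*\delta_{T_F}\ +\sum_{\text{splits}}\sigma_F*u_D*\delta_{(W\cap T_F)\setminus D}.\tag{10}$$
Put $\nu\doteq\sum_zw_z\nu_z$. Singletons do not contribute to $\lambda^\uparrow(S)$ when $|S|\ge2$. Hence $(\lambda+\nu)^\uparrow$ vanishes on all disconnected sets.

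*Step 4: the price of the peeling terms.* Let $z'$ be the peeling child of $z$ associated with $F$. By (5),
$$c(T_z)-c(T_{z'})\ge7L\operatorname{val}(F).$$
Since $L\operatorname{val}(F)\ge1$, (9) gives $w_z\operatorname{pr}(\sigma_F)\le n^{-2}w_{z'}$. Each $z'$ comes from a single pair $(z,F)$. Therefore
$$\sum_{z,F}w_z\,\sigma_F*\delta_{T_{z'}}*e^\lambda\le n^{-2}\sum_{z'}w_{z'}\delta_{T_{z'}}*e^\lambda\le n^{-2}\lambda*e^\lambda\le\frac2n\,e^\lambda.$$
So the peeling terms have total price at most $2/n$.

*Step 5: the price of the split terms.* Fix a split at a node $z$ carrying $T$, and let $P_i$ be its pieces. Since $d/q=1/(2k)$, inequalities (6) and (5) give
$$\sum_ia(P_i)\le\Big(1+\frac1k\Big)a(T_F)\le a(T)-\operatorname{val}(F)+\frac{a(V)}k.\tag{11}$$
We also have
$$\sum_{P_i\text{ large}}p(P_i)\le p(T)-1.\tag{12}$$
This is clear if there is no large piece. With one large piece, it follows from $|P_i|\le|T|-m$. With at least two, it follows from $\sum_i|P_i|\le|T|$.

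By (8), a small piece has $\operatorname{pr}(\delta_{P_i})\le n^{2La(P_i)}$. A large piece is carried by a node, so $\operatorname{pr}(\delta_{P_i})\le n^{2+c(P_i)}$. There are at most $k$ large pieces.

Multiply the term of this split in (10) by $w_z$. The base-$n$ logarithm of its price is at most
$$-c(T)+5L\operatorname{val}(F)+2|D|+2k+7L\sum_ia(P_i)+\xi\sum_{P_i\text{ large}}p(P_i).$$
By (11) and (12), this is at most
$$\frac{7La(V)}k+\frac{8n}{k^3}+2k-\xi\le-\frac{23n}{k^2},$$
where we used $n\ge k^3$. By the count in Step 1, all the split terms together have price at most $1/n$.

*Step 6: conclusion.* We have shown that $\operatorname{pr}(|\nu|)\le3/n\le1/4$. Lemma 2 provides a random set $X$ with $G$-dependent indicators such that
$$\mathbb P(v\in X)\le2\lambda^\uparrow(\{v\})\le\tfrac12,\qquad\mathbb P(X=V)\ge\tfrac12\big(1-e^{-w_{\rm root}}\big)\ge\tfrac14n^{-c(V)}.$$
Here $c(V)\le7La(V)+2k\xi=21La(V)+66n/k$. Finally, add vertices to $X$ independently, with the probabilities that make each marginal equal to $1/2$. □

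We now pass to arbitrary graphs. For a graph on $N\ge2$ vertices, define
$$\mathcal E(G)\doteq90\,N\log N\cdot\exp\Big(-\frac{\log^2(N/\alpha(G))}{100\log N}\Big).$$

**Theorem 3** (Converse for Dependency Graphs). *For every graph $G$ on $N\ge2$ vertices, there are $G$-dependent variables $Y_v$, each uniform on $\{-1,+1\}$, such that*
$$\mathbb P(Y_v=+1\text{ for all }v)\ge e^{-\mathcal E(G)}.$$

*Proof.* Put $k=(N/\alpha(G))^{1/10}$ and $\varepsilon=\log k/\log N\le1$. Then $\mathcal E(G)=90Nk^{-\varepsilon}\log N$. If $k<3$, independent signs suffice.

Otherwise, define $a$ with $q=2k^4$. By (4), every set $B$ has $a(B)\le3k^4\alpha(G)=3N/k^6$. Hence $|B|/a(B)\ge k^4$ whenever $|B|\ge N/k$.

In such a set $B$, choose a nonempty subset $U$ that maximizes $|U|^{1-\varepsilon}/a(U)$, and put $n=|U|$. Then
$$\frac n{a(U)}\ge\frac{|B|^{1-\varepsilon}}{a(B)}\ge k^4N^{-\varepsilon}=k^3.$$
For nonempty $A\subseteq U$ with $|A|\le n/k$, maximality gives
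$$\frac{|A|}{a(A)}\le\Big(\frac{|A|}n\Big)^{\varepsilon}\frac n{a(U)}\le k^{-\varepsilon}\frac n{a(U)}\doteq L.$$
Proposition 2 therefore applies to $G[U]$, with $La(U)=nk^{-\varepsilon}$. It gives $G[U]$-dependent uniform signs with
$$-\log\mathbb P(Y_v=+1\text{ for all }v\in U)\le87nk^{-\varepsilon}\log n+\log4\le88nk^{-\varepsilon}\log N.$$

Starting from $B=V$, remove such sets $U$ until fewer than $N/k$ vertices remain. Use independent constructions on the removed sets, and independent signs on the remaining vertices. The resulting family is $G$-dependent, and
$$-\log\mathbb P(Y_v=+1\text{ for all }v)\le88Nk^{-\varepsilon}\log N+\frac Nk\log2\le\mathcal E(G).\qquad\square$$

**Theorem 4** (The Trade-off between $\chi^*$ and $H$).

*(a) For every graph on $N\ge2$ vertices,*
$$\log\chi^*(G)\le11\sqrt{\log N\cdot\log\big(180\,H(G)\log N\big)}.$$

*(b) Let $\chi_{\max}(N,h)$ be the largest value of $\chi^*(G)$ over $N$-vertex graphs with $H(G)\le h$. There is an absolute constant $N_0$ such that, for $N\ge N_0$ and $\log N\le h\le N$,*
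$$\tfrac18\sqrt{\log N\,\log h}\ \le\ \log\chi_{\max}(N,h)\ \le\ 20\sqrt{\log N\,\log h}.$$

*Proof.* (a) Let $\rho=\max_{U\ne\emptyset}|U|/\alpha(U)$. If $\rho>1$, apply Theorem 3 to the subgraph induced by a maximizer $U$. Comparing with (1) for $u=|U|$, and using $|U|\le N$, we get
$$H(G)\ge\frac{|U|}{2\mathcal E(G[U])}\ge\frac1{180\log N}\exp\Big(\frac{\log^2\rho}{100\log N}\Big).$$
Thus $\log\rho\le10\sqrt{\log N\cdot\log(180H(G)\log N)}$. This is also true if $\rho=1$.

By Lemma 6 (Appendix A), $\chi^*(G)\le\rho(1+\log N)$. The inequality $\log(1+y)\le\sqrt y$ concludes.

(b) For large $N$, we have $h\ge\log N\ge180$, so $180h\log N\le h^3$. The upper bound follows from (a), since $11\sqrt3<20$.

For the lower bound, put
$$t=\lfloor h^{1/3}\rfloor,\qquad r=\Big\lfloor\sqrt{\frac{\log N}{3\log t}}\Big\rfloor,\qquad M=t^{3r}.$$
We have $r\ge1$ because $t^3\le N$. We also have $M>3rt^r\log t$ and $M^r\le N$. Take the graph of Proposition 1 and add isolated vertices until there are $N$. For large $N$, Theorem 2 gives
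$$H\le6rt\le6h^{5/6}\le h.$$
Since $\log t\ge\frac14\log h$ for large $N$,
$$\log\chi^*\ge r\log t-\log2\ge\frac{\sqrt{\log N\,\log h}}{2\sqrt{12}}-\log2\ge\tfrac18\sqrt{\log N\,\log h}.\qquad\square$$

By Theorems 1 and 4(a), a sequence of graphs has $H=N^{o(1)}$ if and only if it has $\chi^*=N^{o(1)}$.

## 5. Induced Generalization Bounds for Finite Classes

We return to the setting of Section 2.

**Proposition 3.** *Let $\delta\in(0,1)$, $x=\log(|\mathcal F|/\delta)$ and $\tau=\tau(G)$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$R(f)-\hat R(f)\le\sqrt{\frac{6\tau x\operatorname{Var}\ell(f,X_1)}N}+\frac{3\tau x}N,$$
*and consequently $R(f)\le2\hat R(f)+12\tau x/N$.*

*Proof.* Apply Theorem 2 to $R(f)-\ell(f,X_v)$ and take a union bound. For the second inequality, use $\operatorname{Var}\ell(f,X_1)\le R(f)$ and $\sqrt{uv}\le(u+v)/2$. □

The converse is not specific to empirical risk minimization.

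**Proposition 4.** *For every graph $G$ on $N\ge2$ vertices, there is a class $\mathcal F$ of binary classifiers with $\log|\mathcal F|\le\mathcal E(G)+2$ and the following property. For every learning algorithm, there is an identically distributed $G$-dependent sample, labeled by a member of $\mathcal F$, on which the expected classification risk of the algorithm is at least $1/4$.*

*Proof.* Let $\pi$ be the law given by Theorem 3, let $\eta$ be its mass at $(1,\dots,1)$, and put $M=\lceil4/\eta\rceil$. Then $\log M\le\mathcal E(G)+2$. Let $\mathcal F$ consist of the coordinate functions $f_j(x)=x_j$ on $\{-1,+1\}^M$.

Given a target $J\in[M]$, draw independent uniform labels $y_v$. Independently, draw independent vectors $Y^{(j)}\sim\pi$ for $j\neq J$. Set
$$x_{v,J}=y_v,\qquad x_{v,j}=y_vY_v^{(j)}\quad(j\ne J).$$
For each $J$, the sample is $G$-dependent and labeled by $f_J$, and each $x_v$ is uniform on the cube.

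Choose $J$ uniformly. Let $C$ be the set of indices $j$ such that $f_j$ is consistent with the sample. All indices in $C$ give the sample the same likelihood, so the posterior law of $J$ is uniform on $C$. By the Cauchy–Schwarz inequality, any classifier $g$ has posterior risk
$$\frac12-\frac1{2|C|}\,\mathbb E_x\Big[g(x)\sum_{j\in C}x_j\Big]\ge\frac12-\frac1{2\sqrt{|C|}}.$$
The variable $|C|-1$ is binomial with parameters $M-1$ and $\eta$. Hence $\mathbb E[1/|C|]\le1/(M\eta)\le1/4$. By Jensen's inequality, the expected risk averaged over $J$ is at least $1/4$. □

Suppose that $\alpha(G)\le N^{1-\gamma}$ with $\gamma>0$. By Proposition 4, some class with
$$\log|\mathcal F|=O\big(N^{1-\gamma^2/100}\log N\big)$$
cannot be learned, whatever the graph.

Conversely, fix $\gamma=1/r$ and let $t\to\infty$ in Proposition 1, with the smallest admissible $M$. Then $\alpha(G)\le N^{1-\gamma+o(1)}$ and $\tau(G)\le N^{\gamma^2+o(1)}$. On these graphs, Proposition 3 gives the guarantees of $N^{1-\gamma^2-o(1)}$ independent examples. This answers the questions of Section 2.

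## 6. Conclusion

For sums of bounded graph-dependent variables, fractional coloring can be exponentially loose. Nevertheless, a polynomially large fractional chromatic number always forces a polynomial loss. Theorem 4 determines the extremal relation, up to a constant factor in the exponent, when $\log N\le H\le N$.

We have not determined that constant, the relation for $H<\log N$, or the value of $H$ on each individual graph. Our improved bounds concern sums and finite classes, and we do not claim an improvement of fractional Rademacher bounds for general classes.

## A. Technical Results

**Lemma 5.** *Let $t_1,\dots,t_r\ge1$ and $\tau=1+\sum_j(t_j-1)$. For $|y|\le1/(3\tau)$,*
$$\exp\big(\theta_{t_1}\circ\dots\circ\theta_{t_r}(y)\big)\le1+y+\tfrac32\tau y^2.$$

*Proof.* Let $g_s(u)=u/(1-su)$, so that $g_s\circ g_{s'}=g_{s+s'}$. Let $I=[-1/(3\tau),\,1/(2\tau)]$.

For $0\le s\le\tau$, we have $g_s(y)\in I$. For such $s$ and for $u\in I$, we have $1/2\le1-su\le4/3$, and hence
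$$u+\tfrac34su^2\le g_s(u).$$

Recall that $e^z\le1+z+\frac34z^2$ for $z\le1$. For $t=t_j$, let $Z$ equal $t$ with probability $1/t$ and $0$ otherwise. It has mean $1$ and variance $t-1$, and $|Z-1|\le\tau$. Thus, for $u\in I$,
$$\theta_t(u)=u+\log\mathbb Ee^{u(Z-1)}\le u+\tfrac34(t-1)u^2\le g_{t-1}(u).$$
Similarly, $e^u\le1+g_1(u)$ on $I$.

Each $\theta_t$ is increasing. Composing these bounds shows that the left side of the lemma is at most
$$1+g_\tau(y)=1+y+\frac{\tau y^2}{1-\tau y}\le1+y+\tfrac32\tau y^2.\qquad\square$$

**Lemma 6** (Greedy coloring; standard). *If $G$ has $N$ vertices and $|U|\le\rho\,\alpha(U)$ for every $U$, then $\chi^*(G)\le\rho(1+\log N)$.*

*Proof.* Repeatedly remove a largest independent set, and share a cost of $1$ equally among its vertices. A vertex removed when $j$ vertices remain pays at most $\rho/j$. The number of sets removed is therefore at most $\rho\sum_{j\le N}1/j$. □

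## References

Dudek, A. and Rödl, V. On $K_s$-free subgraphs in $K_{s+k}$-free graphs and vertex Folkman numbers. *Combinatorica*, 31:39–53, 2011.

Janson, S. Large deviations for sums of partly dependent random variables. *Random Structures and Algorithms*, 24(3):234–248, 2004.

Kleitman, D. J. and Winston, K. J. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41:167–172, 1982.

Lampert, C. H., Ralaivola, L., and Zimin, A. Dependency-dependent bounds for sums of dependent random variables. arXiv:1811.01404, 2018.

Lindner, A., Pan, L., and Sato, K. On quasi-infinitely divisible distributions. *Transactions of the American Mathematical Society*, 370:8483–8520, 2018.

Nemhauser, G. L. and Trotter, L. E. Vertex packings: structural properties and algorithms. *Mathematical Programming*, 8:232–248, 1975.

Pelekis, C., Ramon, J., and Wang, Y. Hölder-type inequalities and their applications to concentration and correlation bounds. arXiv:1511.07204, 2015.

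Ralaivola, L. and Amini, M.-R. Entropy-based concentration inequalities for dependent variables. In *Proc. of the 32nd Int. Conf. on Machine Learning*, 2015.

Ralaivola, L., Szafranski, M., and Stempfel, G. Chromatic PAC-Bayes bounds for non-IID data: applications to ranking and stationary β-mixing processes. *Journal of Machine Learning Research*, 11, 2010.

Shearer, J. B. On a problem of Spencer. *Combinatorica*, 5:241–245, 1985.

Usunier, N., Amini, M.-R., and Gallinari, P. Generalization error bounds for classifiers trained with interdependent data. In *Adv. in Neural Information Processing Systems 18*, pp. 1369–1376, 2006.

Zhang, R.-R. When Janson meets McDiarmid: bounded difference inequalities under graph-dependence. *Statistics & Probability Letters*, 181, 2022.

Zhang, R.-R. and Amini, M.-R. Generalization bounds for learning under graph-dependence: a survey. arXiv:2203.13534, 2022.

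Zhang, R.-R., Liu, X., Wang, Y., and Wang, L. McDiarmid-type inequalities for graph-dependent variables and stability bounds. In *Adv. in Neural Information Processing Systems 32*, 2019.
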